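\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\xd}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\xs}{x_*^\delta}
\newcommand{\eps}{\varepsilon}

\title{On a globally convergent trust-region regularization\\ for nonlinear integral equations of the first kind}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve nonlinear Fredholm equations of the first kind on $[0,1]^d$ by a trust-region method with restarts, whose subproblems are convex quadratic programs. Suppose that the kernel is Lipschitz continuous, that it is analytic in the data variable, and that bounds are known for the solution and its derivatives up to an order $r\ge d$. Then the method is regularizing from every initial guess, at a cost polynomial in the reciprocal of the noise level $\delta$. Its error is at most the modulus of continuity of the inverse problem on a ball of functions of bounded variation. No tangential cone condition, source condition or stability estimate is required. If a logarithmic stability estimate with a large enough exponent also holds in a weak norm, then $O(\log|\log\delta|)$ iterations suffice. We prove the required local estimate for the Newtonian kernels of gravimetry, at nondegenerate solutions with two bounded derivatives.
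\end{abstract}

\section{Introduction}
The theory of iterative regularization for nonlinear ill-posed problems usually rests on two hypotheses: the initial guess is near a solution, and the nonlinearity is weak in a precise sense \cite{kns}. The first can seldom be checked, and the second fails for standard examples. In this work we remove both for nonlinear integral equations of the first kind.

Let $Q=[0,1]^d$, let $Y$ be a real Hilbert space, and consider
\begin{equation}\label{prob}
F(x)=y,\qquad F(x)=\int_Q K(s,x(s))\,ds,
\end{equation}
with $K:Q\times[0,1]\to Y$. The unknown takes values in a known interval, which we normalize to $[0,1]$. The usual case is $Y=L^2(Q)$ and $K(s,u)=k(\cdot,s,u)$, when \eqref{prob} reads $\int_Q k(t,s,x(s))\,ds=y(t)$. We are given a noise level $\delta>0$ and data $\yd$ with $\|y-\yd\|\le\delta$.

Bellavia, Morini and Riccietti \cite{bmr}, building on Hanke's Levenberg--Marquardt scheme \cite{hanke}, proposed to obtain global convergence and regularization together from a trust-region method whose radius tends to zero. From an arbitrary initial guess, their method drives the gradient of the misfit to zero. Its regularizing property is proved provided that some iterate is close to a solution and that
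\begin{equation}\label{cone}
\|F(\tilde x)-F(x)-F'(x)(\tilde x-x)\|\le c\,\|\tilde x-x\|\,\|F(\tilde x)-F(x)\|
\end{equation}
near that iterate. Their four test problems are discretizations of equations of the form \eqref{prob}. As we show in \S\ref{sec:newton}, the underlying operators violate \eqref{cone}.

Alternatives to \eqref{cone} are studied in \cite{kind,k22}, again for local convergence. De Hoop, Qiu and Scherzer \cite{dqs1} replace it by H\"older stability with exponent above $1/2$. Their multilevel scheme \cite{dqs2} allows weaker stability, but requires the approximation errors to decay fast relative to the growth of the stability constants. Global results are available under structural conditions on $F$ \cite{k06}, under a source condition with a small source element \cite{ramlau}, for finite-dimensional unknowns and exact data \cite{as,harrach}, and for certain statistical problems with suitable stability estimates \cite{wang}. Convex relaxations of discretized inverse problems are considered in \cite{km}. For a general kernel, the usual error bounds concern global minimizers of nonconvex functionals. We know of no earlier method that attains such bounds at a cost polynomial in $1/\delta$.

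We keep the idea of a radius that tends to zero, and we change the model. A Gauss--Newton model is in general accurate to $O(\delta)$ only within a radius of order $\sqrt\delta$. Our model is a convex relaxation of the nonlinear subproblem. The key fact, Theorem \ref{round}, implies that for analytic kernels this relaxation is exact within a radius of order $1/|\log\delta|$, up to $O(\delta)$ in the data and a small increase of the total variation. This leads to three results.

First, let the kernel be Lipschitz continuous, and let the solution belong to a known class of functions with total variation at most $M$. From every initial guess, the method returns an approximation whose error is bounded by the modulus of continuity of $F^{-1}$ on the functions of variation at most $M+\gamma$, where $\gamma\in(0,1]$ is chosen by the user (Theorem \ref{global}). For kernels analytic in $t$, the cost is polynomial in $1/\delta$ if the class is defined by bounds on $r\ge d$ derivatives. The same is true for $d=1$ and piecewise Lipschitz solutions with a bounded number of jumps (Corollary \ref{cost}).

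Second, for smooth solutions, conditional stability can take the place of \eqref{cone} in the local analysis, even when it is only logarithmic. If its exponent, measured in a weak norm, is large enough, then the radius of convergence does not depend on $\delta$ and only a bounded number of restarts occurs (Theorem \ref{local}).

Third, we verify this stability for Newtonian kernels, which include both kernels of \cite{bmr}, at nondegenerate solutions with $r\ge2$ bounded derivatives. For any prescribed $\lambda\in[1,r)$ the method then reaches a uniform error $O(|\log\delta|^{-\lambda})$ in $O(\log|\log\delta|)$ iterations (Theorem \ref{tests}). No method has a worst-case exponent above $r$.

Several ingredients are borrowed. The relaxation is the classical one by Young measures, with the total variation lifted as in \cite{pcbc}. Exact rounding without control of the variation is Lyapunov's convexity theorem, and approximate rounding is standard in integer optimal control \cite{sbd}. Our rounding uses the bisection theorems of \cite{hr,st}, repeated as in \cite{sw,lsv}. The additional point is that, for ordered functions, the costs in variation form a geometric series proportional to the radius. Restarting a local method from a net appears in \cite{as}. Here the convex model lets us use a net of mesh $1/|\log\delta|$, whereas a direct search for a residual of order $\delta$ would use a mesh of order $\delta$, and hence exponentially many points.

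In \S\ref{sec:model} we introduce the model and prove the rounding theorem. The method and its global properties are presented in \S\ref{sec:global}, and its local behaviour in \S\ref{sec:local}. Newtonian kernels are treated in \S\ref{sec:newton}.

\medskip
{\bf Notations.} The norm of $Y$ is $\|\cdot\|$, that of $L^p(Q)$ is $\|\cdot\|_p$, and that of $W^{a,1}$ is $\|\cdot\|_{a,1}$. The total variation is $\TV(x)=\sum_{i=1}^d|\partial_i x|((0,1)^d)$. Its $i$th term is the integral of the one-dimensional variation of $x$ over the lines parallel to the $i$th axis. We write $\cB_M$ for the set of $x:Q\to[0,1]$ with $\TV(x)\le M$. This set is compact in $L^1$, and $\TV$ is lower semicontinuous in $L^1$ \cite{afp}. Positive constants $C$ and $c$ may change from line to line. They never depend on $\delta$, $\yd$, the grid or the initial guess.

\section{A convex model for the trust-region subproblem}\label{sec:model}
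The following assumption is in force throughout the paper.

\begin{assumption}\label{AK}
There is $\kappa>0$ such that
\[
\|K(s,u)-K(s',u')\|\le\kappa\,(|s-s'|_\infty+|u-u'|)
\]
on $Q\times[0,1]$. Moreover, $\{\eps_n\}_{n\ge1}$ is a positive nonincreasing sequence tending to zero, and there are subspaces $Y_n\subset Y$ with $\dim Y_n\le n^d$ and $\operatorname{dist}(K(s,u),Y_n)\le\eps_n$ for all $(s,u)$.
\end{assumption}

The range of a Lipschitz kernel is compact, so some such sequence always exists. The method uses the numbers $\eps_n$ but not the spaces $Y_n$. If $Y=L^2(Q)$ and $k$ has $p$ bounded derivatives in $t$, polynomial approximation gives $\eps_n=Cn^{-p}$. If $k$ extends, as a function of $t$, holomorphically and with a uniform bound to a fixed complex neighbourhood of $Q$, it gives
\begin{equation}\label{analytic}
\eps_n=Ce^{-cn}.
\end{equation}

Let $h$ be a negative power of two. We divide $Q$ into cubic cells $Q_j$ of side $h$ and centre $s_j$. A \emph{grid function} is constant on each cell, and $x_h$ denotes the grid function of the cell averages of $x$. The estimate of translations in $L^1$ and the Poincar\'e inequality give
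\begin{equation}\label{aver}
\TV(x_h)\le\TV(x),\qquad \|x-x_h\|_1\le h\,\TV(x).
\end{equation}

Let $U=\{0,h,\dots,1\}$. A \emph{field} $\mu$ assigns to each cell a probability distribution $\mu_j$ on $U$, and we put $\mu_s=\mu_j$ for $s\in Q_j$. A \emph{selection} of $\mu$ is a measurable function with $x(s)\in\supp\mu_s$. The \emph{width} of $\mu$ is the largest diameter of the sets $\supp\mu_j$. The mean, the data and the variation of $\mu$ are
\begin{gather*}
\bar\mu(s)=\sum_{u\in U}u\,\mu_s(u),\qquad
F_h(\mu)=h^d\sum_j\sum_{u\in U}K(s_j,u)\,\mu_j(u),\\
\TV(\mu)=h^{d}\sum_{j\sim j'}\sum_{u\in U}\big|\mu_j([0,u])-\mu_{j'}([0,u])\big|,
\end{gather*}
where $j\sim j'$ runs over the unordered pairs of cells with a common face.

For $0<\theta<1$, let $x_\theta(s)=\min\{u\in U:\mu_s([0,u])\ge\theta\}$. These quantiles are selections of $\mu$. They are nondecreasing in $\theta$ and change at finitely many values of $\theta$. The $L^1$ distance between two distribution functions equals that between their quantile functions, so
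\begin{equation}\label{coarea}
\TV(\mu)=\int_0^1\TV(x_\theta)\,d\theta\ \ge\ \TV(\bar\mu).
\end{equation}

Our prior information is that \eqref{prob} has a solution $\xd$ in a known class $\cX\subset\cB_M$, with $M>0$. Let $\cP$ be a polyhedron of grid functions that contains $x_h$ for all $x\in\cX$; it may be the set of all grid functions. For a grid function $z$ and a radius $\Delta$, the trust-region subproblem is
\begin{equation}\label{TR}
\begin{array}{l}
\displaystyle\min_\mu\ \|F_h(\mu)-\yd\|^2\\[1ex]
\text{s.t. }\ \mu_s(u)=0\ \text{ if }|u-z(s)|>\Delta,\qquad \TV(\mu)\le M,\qquad \bar\mu\in\cP .
\end{array}
\end{equation}
With auxiliary variables for the absolute values, this is a convex quadratic program in $O(h^{-d-1})$ unknowns. Its feasible fields have width at most $2\Delta$. We first check that a solution lying well inside the trust region is not lost.

\begin{lemma}\label{embed}
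If $h\le\Delta/2$ and $\|z-\xd_h\|_\infty\le\Delta/2$, then \eqref{TR} has a feasible field with
\[
\|F_h(\mu)-\yd\|\le\delta+\kappa(M+2)h .
\]
\end{lemma}
\begin{proof}
Let $\mu_s$ be the distribution with mean $\xd_h(s)$ carried by two neighbouring points of $U$. The support constraint holds, and $\bar\mu=\xd_h\in\cP$. Any two of these distributions have ordered distribution functions, whose $L^1$ distance is therefore the difference of the means. Hence $\TV(\mu)=\TV(\xd_h)\le M$. Finally, Assumption \ref{AK} and \eqref{aver} give $\|F_h(\mu)-F(\xd)\|\le\kappa(2h+\|\xd-\xd_h\|_1)\le\kappa(M+2)h$.
\end{proof}

The converse is the main issue. A field can be imitated by a rapidly oscillating function, but stability estimates on $\cB_M$ do not apply to such a function. The next theorem shows that finitely many integrals can be matched exactly with little extra variation.

\begin{theorem}\label{round}
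Let $\mu$ be a field of width at most $D$. Let $g:Q\times U\to\R^m$ be integrable in its first argument, and let $n\ge1$ be an integer with $m<(n+1)^d$. Then $\mu$ has a selection $x$ such that
\[
\int_Qg(s,x(s))\,ds=\int_Q\sum_{u\in U}g(s,u)\,\mu_s(u)\,ds,\qquad
\TV(x)\le\TV(\mu)+2dnD .
\]
\end{theorem}
\begin{proof}
Consider ordered families $x_1\le\dots\le x_L$ of selections of bounded variation, each of which is a step function on almost every line parallel to an axis. Call $L^{-1}\sum_i\int_Q g(s,x_i(s))\,ds$ the mean moment of the family, and $L^{-1}\sum_i\TV(x_i)$ its mean variation. We claim that a family of $2L$ members can be replaced by one of $L$ members with the same mean moment, and with mean variation larger by at most $dnD/L$.

Set
\[
G(s)=\sum_{i=1}^L\big[g(s,x_{2i}(s))-g(s,x_{2i-1}(s))\big].
\]
The real polynomials of degree at most $n$ in each variable form a space of dimension $(n+1)^d>m$. On its unit sphere the map $P\mapsto\int_Q\sign(P)\,G\,ds$ is odd. It is also continuous, because a nonzero polynomial vanishes only on a null set. By the Borsuk--Ulam theorem it has a zero $P$. Define
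\[
(z_i^+,z_i^-)=
\begin{cases}(x_{2i},x_{2i-1})&\text{where }P>0,\\ (x_{2i-1},x_{2i})&\text{elsewhere.}\end{cases}
\]
Both $\{z_i^+\}$ and $\{z_i^-\}$ are ordered families of $L$ selections. Their mean moments differ from the original one by $\pm(2L)^{-1}\int_Q\sign(P)\,G\,ds=0$.

On almost every line parallel to an axis, $P$ is not identically zero and has at most $n$ roots. Fix such a line. At a point where $P$ does not change sign, the jumps of $z_i^+$ and $z_i^-$ are those of $x_{2i-1}$ and $x_{2i}$, in some order. At a change of sign, let $a_i\le b_i$ be the left limits of $x_{2i-1},x_{2i}$, and let $a_i'\le b_i'$ be the right limits. The jumps of $z_i^+$ and $z_i^-$ have total size
\[
|b_i'-a_i|+|a_i'-b_i|\le|a_i'-a_i|+|b_i'-b_i|+2(b_i-a_i).
\]
Since the family is ordered, the intervals $(a_i,b_i)$ are disjoint. Their endpoints lie in the support of a single $\mu_j$, so $\sum_i(b_i-a_i)\le D$. Summing over the points of the line, and integrating over the lines in all $d$ directions, we obtain
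\[
\sum_{i=1}^L\big[\TV(z_i^+)+\TV(z_i^-)\big]\le\sum_{i=1}^{2L}\TV(x_i)+2dnD .
\]
Division by $2L$ shows that one of the two new families satisfies the claim.

Now start from the $2^l$ quantiles $x_\theta$ with $\theta=(i-\frac12)2^{-l}$, $1\le i\le2^l$, and apply the claim $l$ times. We obtain a single selection $x^{(l)}$. Its moment is the initial mean moment, and its variation exceeds the initial mean variation by at most $dnD(1+\frac12+\frac14+\cdots)=2dnD$. The initial means are Riemann sums in $\theta$. As $l\to\infty$, they tend to $\int_Q\sum_ug(s,u)\mu_s(u)\,ds$ and, by \eqref{coarea}, to $\TV(\mu)$. A subsequence of $\{x^{(l)}\}$ converges in $L^1$ and almost everywhere to a selection $x$. As $U$ is finite, dominated convergence applies to the moments. Lower semicontinuity gives the bound on $\TV(x)$.
\end{proof}

The order $nD$ cannot be improved. For $d=1$, let each $\mu_j$ give mass $1/2$ to $0$ and to $D\in U$, and take $g(s,u)=(s^lu)_{0\le l<n}$. Then $x-D/2$ is orthogonal to the polynomials of degree below $n$, so it changes sign at least $n$ times.

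\begin{corollary}\label{companion}
Let $\mu$ be a field of width at most $D$, let $n\ge1$ and let $f\in L^1(Q)$. Then $\mu$ has a selection $x$ such that
\[
\TV(x)\le\TV(\mu)+2d(n+1)D,\qquad
\|F(x)-F_h(\mu)\|\le2\eps_n+\kappa h,\qquad
\int_Qfx=\int_Qf\bar\mu .
\]
\end{corollary}
\begin{proof}
Let $\Pi_n$ be the orthogonal projector onto $Y_n$. Apply Theorem \ref{round}, with $n+1$ in place of $n$, to $g(s,u)=(\Pi_nK(s_j,u),\,f(s)u)$, $s\in Q_j$. This is allowed because $n^d+1<(n+2)^d$. The vector $\sum_j\int_{Q_j}K(s_j,x(s))\,ds$ lies within $\kappa h$ of $F(x)$. It has the same projection onto $Y_n$ as $F_h(\mu)$, and both vectors lie within $\eps_n$ of $Y_n$.
\end{proof}

These selections serve only in the analysis. The algorithm never computes them.

\section{A globally regularizing trust-region method}\label{sec:global}
Fix $\tau>1$ and $\gamma\in(0,1]$, and put
\[
\sigma=\frac{(\tau-1)\delta}{5},\qquad n_\delta=\min\{n\ge1:\eps_n\le\sigma\}.
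\]
The final radius $\Delta_*=2^{-i_*}$, and then the mesh size $h$, are the largest powers of two such that
\begin{equation}\label{param}
4d(n_\delta+1)\Delta_*\le\gamma,\qquad h\le\Delta_*^2,\qquad\kappa(M+2)h\le\sigma .
\end{equation}
Since all $\eps_n$ are positive, $n_\delta\to\infty$ and $\Delta_*\to0$ as $\delta\to0$.

For $0\le i\le i_*$, let $\cN_i$ be a finite set of grid functions such that
\begin{equation}\label{net}
\min_{z\in\cN_i}\|z-x_h\|_\infty\le2^{-i-1}\qquad\text{for all }x\in\cX .
\end{equation}
The \emph{restart list} consists of the pairs $(z,2^{-i})$ with $z\in\cN_i$, in order of increasing $i$. The initial guess $x_0$ is any grid function, and $\Delta_0$ is any power of two in $[\Delta_*,1]$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
{\bf Algorithm 3.1: $k$th iteration of the trust-region method}\\[1ex]
Given $x_k$ and $\Delta_k$.
\begin{enumerate}
\item Consider \eqref{TR} with $z=x_k$ and $\Delta=\Delta_k$. Either detect that it is infeasible, or compute a feasible field $\mu^k$ whose objective value is within $\sigma^2$ of the minimum.
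\item Declare the iteration \emph{successful} if \eqref{TR} is feasible and $\|F_h(\mu^k)-\yd\|\le\delta+2\sigma$.
\item If it is successful and $\Delta_k=\Delta_*$, stop and return $\xs=\bar\mu^k$.
\item If it is successful and $\Delta_k>\Delta_*$, set $x_{k+1}=\bar\mu^k$ and $\Delta_{k+1}=\Delta_k/2$.
\item If it is not successful, let $(x_{k+1},\Delta_{k+1})$ be the next unused pair of the restart list.
\end{enumerate}}}
\end{center}

Step 2 is the discrepancy principle applied to the model. By Lemma \ref{embed}, \eqref{param} and the inequality $(\delta+\sigma)^2+\sigma^2\le(\delta+2\sigma)^2$,
\begin{equation}\label{success}
\|x_k-\xd_h\|_\infty\le\Delta_k/2\quad\Longrightarrow\quad\text{iteration $k$ is successful.}
\end{equation}

We measure the accuracy by the modulus of continuity
\[
\omega_p(M,\delta)=\sup\{\|x-\tilde x\|_p:\ x,\tilde x\in\cB_M,\ \|F(x)-F(\tilde x)\|\le\delta\}.
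\]
A global minimizer of the misfit over $\cB_M$ has error at most $\omega_p(M,2\delta)$. No method, whatever its cost, has a worst-case error on $\cB_M$ below half of this value, because two functions whose data differ by at most $2\delta$ can produce the same $\yd$.

\begin{theorem}\label{global}
Suppose that Assumption \ref{AK} holds and that \eqref{prob} has a solution $\xd\in\cX\subset\cB_M$. Then, for every initial guess, Algorithm 3.1 has the following properties.
\begin{description}
\item{(i)} It stops after at most $(i_*+1)\big(1+\sum_{i\le i_*}|\cN_i|\big)$ iterations.
\item{(ii)} For every $f\in L^1(Q)$ there is $x\in\cB_{M+\gamma}$ with
\[
\|F(x)-\yd\|\le\tau\delta,\qquad\|x-\xs\|_\infty\le2\Delta_*,\qquad\int_Qfx=\int_Qf\xs .
\]
\item{(iii)} For $1\le p\le\infty$,
\[
\|\xs-\xd\|_p\le\omega_p\big(M+\gamma,(\tau+1)\delta\big).
\]
\item{(iv)} Every sequence of outputs with $\delta\to0$ has a subsequence that converges in $L^1$ to a solution of \eqref{prob} in $\cB_M$. If $\xd$ is the only such solution, then $\xs\to\xd$ in $L^1$.
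\end{description}
\end{theorem}
\begin{proof}
{\it (i)} The initial pair, and each pair of the list, gives rise to at most $i_*+1$ iterations. By \eqref{net} and \eqref{success}, the list contains a pair with radius $\Delta_*$ at which the iteration is successful. The algorithm stops there, if it has not stopped earlier.

{\it (ii)} Apply Corollary \ref{companion} to the last field $\mu^k$, with $n=n_\delta$ and $D=2\Delta_*$. By \eqref{param}, the resulting selection satisfies $\TV(x)\le M+\gamma$ and
\[
\|F(x)-\yd\|\le\delta+2\sigma+2\eps_{n_\delta}+\kappa h\le\delta+5\sigma=\tau\delta .
\]
Both $x(s)$ and $\xs(s)$ lie in the convex hull of $\supp\mu^k_s$, which has length at most $2\Delta_*$.

{\it (iii)} Let $\|f\|_{p'}\le1$, where $p'$ is conjugate to $p$, and take $x$ from (ii). Then $\|F(x)-F(\xd)\|\le(\tau+1)\delta$, so
\[
\int_Qf(\xs-\xd)=\int_Qf(x-\xd)\le\|x-\xd\|_p\le\omega_p\big(M+\gamma,(\tau+1)\delta\big).
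\]
Taking the supremum over $f$ gives the claim.

{\it (iv)} By \eqref{coarea}, $\xs$ belongs to the compact set $\cB_M$. The map $F$ is Lipschitz continuous in the $L^1$ norm, with constant $\kappa$. Hence (ii) gives $\|F(\xs)-y\|\le(\tau+1)\delta+2\kappa\Delta_*\to0$, and every limit point solves \eqref{prob}.
\end{proof}

The mean $\xs$ need not itself have a residual below $\tau\delta$. If such a function is wanted, one can divide each cell $Q_j$ into slabs of volume $h^d\mu^k_j(u)$ and give them the values $u$. The result has residual at most $\delta+3\sigma$ and is uniformly within $2\Delta_*$ of $\xs$.

We now bound the cost for three classes of solutions.

\begin{description}
\item{(a)} For an integer $r\ge1$, let $\cX^r$ consist of the $x\in\cB_M$ whose weak derivatives of orders $1,\dots,r$ are bounded by $M$. With this class we always take $\cP=\cP^r$, the set of grid functions with values in $[0,1]$ whose $l$th differences along each axis are bounded by $Mh^l$, for $1\le l\le r$. Kolmogorov and Tikhomirov \cite{kt} constructed explicit $\eta$-nets for $\cX^r$ in the uniform norm with at most $\exp(C\eta^{-d/r})$ elements. They consist of piecewise Taylor polynomials with rounded coefficients. We take their cell averages as $\cN_i$, so that
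\begin{equation}\label{entropy}
|\cN_i|\le\exp(C2^{id/r})\qquad\text{independently of }h .
\end{equation}
\item{(b)} For $d=1$, let $\cX^{1,J}$ consist of the $x\in\cB_M$ that have at most $J$ jumps and are $M$-Lipschitz between them. To form $\cN_i$, choose at most $J$ cells, a rounded value on each of them, and an element of the net for $\cX^1$ on each remaining interval. This gives $|\cN_i|\le(1+h^{-1})^J\exp(C(J+1)2^i)$.
\item{(c)} For $d=1$, let $\cX=\cB_M$, and put $\Delta=2^{-i}$. Given $x_h$, mark the first cell. Then mark each cell where $x_h$ differs by more than $\Delta/4$ from its value at the last marked cell. At most $1+4M/\Delta$ cells are marked. Round the marked values to multiples of $\Delta/2$ and keep each until the next mark. This approximates $x_h$ within $\Delta/2$, so we can take $|\cN_i|\le(3h^{-2})^{1+4M/\Delta}$.
\end{description}
In cases (b) and (c), $\cP$ is the set of all grid functions. In counting the cost we regard the inner products among the vectors $K(s_j,u)$ and $\yd$ as given.

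\begin{corollary}\label{cost}
Suppose that the hypotheses of Theorem \ref{global} hold with \eqref{analytic}. As $\delta\to0$, the number of iterations is at most
\[
\exp\big(C|\log\delta|^{d/r}\big)\ \text{ in case (a)},\qquad
\delta^{-C}\ \text{ in case (b)},\qquad
\exp\big(C|\log\delta|^2\big)\ \text{ in case (c)}.
\]
The total cost is polynomial in $1/\delta$ in case (a) with $r\ge d$, and in case (b). In case (a) with $r>d$, the number of iterations is $\delta^{-o(1)}$.
\end{corollary}
\begin{proof}
By \eqref{analytic} and \eqref{param}, $2^{i_*}\le Cn_\delta\le C|\log\delta|$ and $h\ge c\delta$. Insert the bounds on $|\cN_i|$ into Theorem \ref{global}(i). Each iteration solves a convex quadratic program with $O(\delta^{-d-1})$ unknowns and constraints, to accuracy $\sigma^2$. This can be done in polynomial time \cite{ktk}.
\end{proof}

The degree of the polynomial depends on the kernel, the class and $\gamma$. Neither injectivity nor differentiability of $F$ has been used.

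\section{Local behaviour under conditional stability}\label{sec:local}
The bounds above allow the whole restart list to be used. We now show that a stability estimate makes all but a bounded part of it unnecessary. In this section $\cX=\cX^r$ and $\cP=\cP^r$, the nets satisfy \eqref{entropy}, and constants may depend on $\xd$. For an integer $a\ge1$ we use the weak norm
\[
\|v\|_{-a}=\sup\Big\{\int_Qfv:\ f\in C_c^\infty((0,1)^d),\ \|f\|_{a,1}\le1\Big\}\ \le\ \|v\|_\infty .
\]

\begin{assumption}\label{AS}
There are an integer $a\ge1$ and a number $\beta>1+a/r$ with the following property. For every $B>0$ there is $C$ such that, for all $n\ge1$ and all $x\in\cB_B$,
\[
\|x-\xd\|_\infty\le\frac1n\ \text{ and }\ \|F(x)-y\|\le B\eps_n
\quad\Longrightarrow\quad\|x-\xd\|_{-a}\le Cn^{-\beta}.
\]
\end{assumption}

This is a local form of conditional stability. Under \eqref{analytic}, it follows from the logarithmic estimate
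\[
\|x-\xd\|_{-a}\le C\,\big|\log\|F(x)-y\|\big|^{-\beta}
\]
for small residuals on each $\cB_B$. If $\eps_n=Cn^{-p}$, it follows from a H\"older estimate with exponent $\beta/p$. For a smooth enough solution, any logarithmic exponent above $1$ therefore suffices in the first case, and any H\"older exponent above $1/p$ in the second. We set
\[
q=\frac{\beta r}{r+a}>1 .
\]

\begin{lemma}\label{interp}
If $z\in\cP^r$ and $x\in\cX^r$, then $\|z-x\|_\infty\le C\big(\|z-x\|_{-a}^{r/(r+a)}+h\big)$.
\end{lemma}
\begin{proof}
Let $v=z-x$ and $0<L\le1$. On every segment of length $L$ parallel to an axis, $v$ is within $C(L^r+h)$ of a polynomial of degree below $r$. For $x$ this is Taylor's formula. For $z$, a constant will do if the segment meets fewer than $r$ cells. Otherwise, Newton's forward difference formula gives a polynomial that is within $C(L+h)^r$ of $z$ at the cell centres. Its derivative is bounded by $C$, so passing from the centres to the whole cells adds at most $Ch$.

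Given $s\in Q$, choose a cube $I_1\times\dots\times I_d\subset Q$ of side $L$ that contains $s$. By rescaling fixed functions, we find $\chi_i\in C_c^\infty$, supported in the interior of $I_i$, with two properties. Integration against $\chi_i$ evaluates every polynomial of degree below $r$ at the $i$th coordinate of $s$, and $\|\chi_i^{(l)}\|_{L^1}\le CL^{-l}$ for $0\le l\le a$. Let $\chi=\chi_1\otimes\dots\otimes\chi_d$. Averaging in one variable at a time gives $|v(s)-\int_Q\chi v|\le C(L^r+h)$. Hence
\[
|v(s)|\le C\big(L^r+h+L^{-a}\|v\|_{-a}\big).
\]
If $v\ne0$, we conclude by taking $L=\|v\|_{-a}^{1/(r+a)}\le1$.
\end{proof}

The next lemma transfers the stability of the equation to the convex model. It plays the role that \eqref{cone} has in \cite{bmr}.

\begin{lemma}\label{contract}
Suppose that Assumptions \ref{AK} and \ref{AS} hold and that $n_\delta\ge2$. Let $\mu$ be the field of a successful iteration. If $\Delta_*\le D\le1$ and $|u-\xd(s)|\le D$ for all $s\in Q$ and $u\in\supp\mu_s$, then
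\[
\|\bar\mu-\xd\|_\infty\le C(D^q+h).
\]
\end{lemma}
\begin{proof}
Let $n=\min\{\lfloor1/D\rfloor,\,n_\delta-1\}$. Then $D\le1/n$. Since $D\ge\Delta_*\ge c/n_\delta$, we also have $1/n\le CD$. Since $n<n_\delta$, we have $\sigma<\eps_n$, and hence $\delta\le5\eps_n/(\tau-1)$.

Take a test function $f$ with $\|f\|_{a,1}\le1$. The width of $\mu$ is at most $2D$. The selection $x$ given by Corollary \ref{companion} therefore satisfies
\[
\|x-\xd\|_\infty\le\frac1n,\qquad\TV(x)\le M+8d,\qquad
\|F(x)-y\|\le2\delta+3\sigma+2\eps_n\le C\eps_n .
\]
Assumption \ref{AS} yields
\[
\int_Qf(\bar\mu-\xd)=\int_Qf(x-\xd)\le Cn^{-\beta}\le CD^\beta ,
\]
with $C$ independent of $f$. Thus $\|\bar\mu-\xd\|_{-a}\le CD^\beta$. Since $\bar\mu\in\cP^r$, Lemma \ref{interp} completes the proof.
\end{proof}

\begin{theorem}\label{local}
Suppose that $\xd\in\cX^r$ and that Assumptions \ref{AK} and \ref{AS} hold. There are positive $\rho$, $\delta_0$ and $C$ such that, for $\delta\le\delta_0$, Algorithm 3.1 has the following properties.
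\begin{description}
\item{(i)} If $\Delta_{\bar k}\le\rho$ and $\|x_{\bar k}-\xd_h\|_\infty\le\Delta_{\bar k}/2$ for some $\bar k$, then every iteration $k\ge\bar k$ is successful and $\|x_k-\xd_h\|_\infty\le\Delta_k/2$.
\item{(ii)} For every initial guess there are at most $C$ restarts and at most $C\log n_\delta$ iterations.
\item{(iii)} If $\xd$ is the only Lipschitz continuous solution of \eqref{prob}, then for every initial guess
\[
\|\xs-\xd\|_\infty\le C\big(n_\delta^{-q}+\delta\big).
\]
\end{description}
\end{theorem}
\begin{proof}
{\it (i)} Suppose that $\Delta_k\le\rho$ and $\|x_k-\xd_h\|_\infty\le\Delta_k/2$. The iteration is successful by \eqref{success}. We have $h\le\Delta_k^2$ and $\|\xd-\xd_h\|_\infty\le dMh$. Hence, for small $\rho$, Lemma \ref{contract} applies with $D=2\Delta_k$. Since $q>1$, after decreasing $\rho$ we get
\[
\|\bar\mu^k-\xd_h\|_\infty\le C(\Delta_k^q+\Delta_k^2)\le\Delta_k/4 .
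\]
Either the algorithm stops, or the same hypotheses hold at iteration $k+1$.

{\it (ii)} Let $i_1\ge0$ be the least integer with $2^{-i_1}\le\rho$. For small $\delta$ we have $i_1\le i_*$. By \eqref{net}, some pair with $i=i_1$ satisfies the hypotheses of (i), so no later pair is used. By \eqref{entropy}, the number of pairs with $i\le i_1$ is bounded independently of $\delta$. Each of them, and the initial pair, accounts for at most $i_*+1\le C\log n_\delta$ iterations.

{\it (iii)} Since $\xs\in\cP^r$, we have $|\xs(s)-\xs(s')|\le dM(|s-s'|_\infty+h)$. The subsequences in Theorem \ref{global}(iv) therefore converge uniformly, and their limits are Lipschitz solutions. It follows that $E=\|\xs-\xd\|_\infty$ tends to zero with $\delta$, uniformly with respect to the data and the initial guess. Lemma \ref{contract}, applied to the last field with $D=E+2\Delta_*$, gives $E\le C(E^q+\Delta_*^q+h)$. For small $\delta$ the term $CE^q$ is at most $E/2$, and \eqref{param} gives the claim.
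\end{proof}

The algorithm does not need to know $a$, $\beta$ or $\rho$.

\section{Newtonian kernels and test problems}\label{sec:newton}
Let $d'\ge1$ be an integer, let $N=d+d'$, and let $\Gamma(|X|)$ be the fundamental solution of $-\triangle$ in $\R^N$, where $\triangle$ is the Laplacian. We call the kernel \emph{Newtonian} if $Y=L^2(Q)$ and
\[
k(t,s,u)=\Gamma\Big(\sqrt{|t-s|^2+R(u)^2}\Big),
\]
where $R\in C^2[0,1]$ is strictly monotone with range $[R_-,R_+]\subset(0,\infty)$. Such kernels satisfy Assumption \ref{AK} with \eqref{analytic}. Since the $\eps_n$ are only upper bounds, for any $\lambda\ge1$ we may also take
\begin{equation}\label{lambda}
\eps_n=C\exp(-cn^{1/\lambda}),
\end{equation}
and then $n_\delta$ is of order $|\log\delta|^\lambda$.

The two kernels used in \cite{bmr} are
\begin{equation}\label{kernels}
\log\frac{(t-s)^2+H^2}{(t-s)^2+(H-u)^2}\qquad\text{and}\qquad\frac1{\sqrt{1+(t-s)^2+u^2}} .
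\end{equation}
They are invariant under $u\mapsto2H-u$ and $u\mapsto-u$ respectively. We therefore restrict $u$ to a compact subinterval of $(-\infty,H)$ or of $[0,\infty)$, and rescale it to $[0,1]$. Up to a constant factor and a term independent of $u$, the kernels are then Newtonian, with $(d,d')=(1,1)$ and $(1,2)$. The case $(d,d')=(2,1)$ is the recovery of a density interface in three dimensions.

Write points of $\R^N$ as $(s,\xi)\in\R^d\times\R^{d'}$. For a measurable $x:Q\to[0,1]$, let $\nu_x$ be the law of $(s,R(x(s))\vartheta)$, where $s$ and $\vartheta$ are independent and uniformly distributed on $Q$ and on the unit sphere of $\R^{d'}$. Given two such functions $x$ and $z$, let $V=\Gamma*(\nu_x-\nu_z)$. This potential is radial in $\xi$ and harmonic off the supports of the two measures, and
\[
V(t,0)=F(x)(t)-F(z)(t),\qquad t\in Q .
\]

\begin{lemma}\label{potential}
The function $V$ is continuous on $\R^N$. If $\|x-z\|_\infty\le\eta\le1$, then $|V|\le C\eta\log(2/\eta)$. Moreover, there are $\theta>0$ and an open ball $\mathcal O\subset\{|\xi|<R_-/4\}$, depending only on the kernel, such that
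\[
\sup_{\mathcal O}|V|\le C\|F(x)-F(z)\|^\theta .
\]
\end{lemma}
\begin{proof}
Fix $X=(s,\xi)$. For $s'\ne s$ and $b\in[R_-,R_+]$, let $G(s',b)$ be the mean of $\Gamma(|X-X'|)$ over $X'=(s',b\vartheta)$, $|\vartheta|=1$. Then $|\partial_bG|$ is at most $C$ times the mean of $|X-X'|^{1-N}$. Writing $\xi=|\xi|\vartheta_0$, we have
\[
|X-X'|^2=\zeta^2+b|\xi|\,|\vartheta-\vartheta_0|^2,\qquad\zeta^2=|s-s'|^2+(|\xi|-b)^2 .
\]
If $|\xi|\ge R_-/2$, integration over the sphere, of dimension $d'-1$, gives $|\partial_bG|\le C\zeta^{-d}$. Otherwise $\zeta\ge R_-/2$, and the same bound is immediate. Thus the integrand in
\[
V(X)=\int_Q\big[G(s',R(x(s')))-G(s',R(z(s')))\big]\,ds'
\]
is bounded by $C\int_0^{C\eta}(|s-s'|^2+w^2)^{-d/2}\,dw$. The integral of this bound over $s'\in Q$ is at most $C\eta\log(2/\eta)$. The bound is a locally integrable function of $s-s'$, and the integrand is continuous in $X$ for $s\ne s'$. Continuity of $V$ follows by uniform integrability.

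Put $\epsilon=\|F(x)-F(z)\|$. The function $V(\cdot,0)$ extends holomorphically, with a uniform bound, to a fixed complex neighbourhood of $Q$. In particular its gradient is bounded on $Q$, so $|V(\cdot,0)|\le C\epsilon^{2/(d+2)}$ there. The two-constants theorem, applied in each variable in turn, gives $|V(\cdot,0)|\le C\epsilon^\theta$ on a fixed complex polydisc about the centre $t_0$ of $Q$. Since $V$ is harmonic for $|\xi|<R_-$ and radial in $\xi$, in a fixed neighbourhood of $(t_0,0)$ we have
\[
V(t,\xi)=\sum_{j\ge0}c_j|\xi|^{2j}(-\triangle_t)^jV(t,0),\qquad
c_j=\prod_{l=1}^j\frac1{2l(2l+d'-2)}\le\frac1{(2j)!}.
\]
Cauchy's estimates give $|\triangle_t^jV(t,0)|\le C^{j+1}(2j)!\,\epsilon^\theta$ near $t_0$. Summing the series for small $|\xi|$ proves the last claim.
\end{proof}

Uniqueness for graphs is classical in potential theory \cite{isakov}. We include a short proof that allows jumps.

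\begin{lemma}\label{unique}
Let the kernel be Newtonian. If $x$ and $z$ are continuous almost everywhere and $F(x)=F(z)$, then $x=z$ almost everywhere.
\end{lemma}
\begin{proof}
Let $S=\supp\nu_x\cup\supp\nu_z$. The unbounded component $\Omega$ of $\R^N\setminus S$ contains the complement of $Q\times\{R_-\le|\xi|\le R_+\}$, which is connected. By Lemma \ref{potential} and analytic continuation, $V=0$ on $\Omega$.

Over a point $s$ where both $x$ and $z$ are continuous, $S$ is contained in the two spheres $|\xi|=R(x(s))$ and $|\xi|=R(z(s))$. The smaller sphere is reached radially from the inside, and the larger from the outside, by segments in $\Omega$. Hence $V$ vanishes on both. The points of $S$ over such $s$ carry all the mass of $\nu_x+\nu_z$, so they are dense in $S$. By continuity $V=0$ on $S$, and by the maximum principle $V=0$ on the bounded components of $\R^N\setminus S$. Therefore $\nu_x=\nu_z$, and the claim follows because $R$ is injective.
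\end{proof}

We shall use Hadamard's three-spheres theorem: for a harmonic function, the logarithm of the $L^2$ norm on concentric balls is a convex function of the logarithm of the radius. Applied along a chain of balls, it has the following standard consequence \cite{arrv}. If $V$ is harmonic with $|V|\le1$ in a connected open set, and $|V|\le\epsilon$ on a fixed ball in that set, then $|V|\le C\epsilon^{\theta'}$ on any fixed compact subset, for some $\theta'>0$.

\begin{lemma}\label{stability}
Let the kernel be Newtonian and let $\eps_n$ be given by \eqref{lambda}. Suppose that $\xd\in W^{2,\infty}(Q)$ and that $R'(\xd(s))\ne0$ for all $s\in Q$. For every $B>0$ there is $C$ such that, for all $n\ge2$ and all measurable $x:Q\to[0,1]$ with $\|x-\xd\|_\infty\le1/n$ and $\|F(x)-y\|\le B\eps_n$,
\[
\|x-\xd\|_{-1}\le Cn^{-1-1/\lambda}\log^2n .
\]
\end{lemma}
\begin{proof}
We may assume that $n$ is large. Extend $R\circ\xd$ to a function $\bar R\in W^{2,\infty}([-1,2]^d)$ with $\bar R\ge R_-/2$. Put
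\[
v(s,\xi)=|\xi|-\bar R(s),\qquad\Sigma=\{(s,\xi):s\in[-1,2]^d,\ v=0\},\qquad Q'=(-\tfrac12,\tfrac32)^d .
\]
The set $\Sigma$ is a compact $C^{1,1}$ hypersurface with boundary, and its complement is connected. Let $V$ be the potential associated with $x$ and $z=\xd$. It is harmonic at distance more than $C/n$ from $\Sigma$. By Lemma \ref{potential},
\begin{equation}\label{Vbounds}
|V|\le\frac{C\log n}n\ \text{ on }\R^N,\qquad|V|\le C\exp(-cn^{1/\lambda})\ \text{ on }\mathcal O .
\end{equation}

We first show that $V$ is very small outside a thin layer around $\Sigma$. There is $\varrho>0$ such that, at every point of $\Sigma$ over $Q'$, both open tangent balls of radius $\varrho$ are disjoint from $\Sigma$. The concentric balls of radius $\varrho/2$ lie in a fixed compact subset of $\R^N\setminus\Sigma$. This subset and $\mathcal O$ are contained in a fixed connected open set at positive distance from $\Sigma$, where $V$ is harmonic for large $n$. By \eqref{Vbounds}, $|V|\le C\exp(-c_1n^{1/\lambda})$ on all the smaller balls, for some $c_1>0$.

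Let $\ell=An^{-1/\lambda}\log n$, with $A\ge1$ to be chosen. The radial direction in $\xi$ is uniformly transversal to $\Sigma$. Hence there are $b>0$ and $v_0\in(0,R_-/4)$ with the following property. Every $X=(s,\xi)$ with $s\in Q'$ and $\ell\le|v(X)|\le v_0$ lies in one of the two balls tangent at $(s,\bar R(s)\xi/|\xi|)$, at distance at least $3b\ell$ from its boundary. For large $n$, $V$ is harmonic in a neighbourhood of the concentric ball of radius $\varrho-b\ell$.

Apply the three-spheres theorem with radii $\varrho/2$, $\varrho-2b\ell$ and $\varrho-b\ell$. The norm on the smallest ball enters with exponent
\[
\log\frac{\varrho-b\ell}{\varrho-2b\ell}\Big/\log\frac{\varrho-b\ell}{\varrho/2}\ \ge\ \frac{b\ell}{\varrho}.
\]
The mean value property on the ball of radius $b\ell$ about $X$ then gives
\begin{equation}\label{Vsmall}
|V(X)|\le C\ell^{-N/2}\exp(-c_1n^{1/\lambda}b\ell/\varrho)\le Cn^{N/2-c_1bA/\varrho}\le Cn^{-3},
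\end{equation}
once $A$ is fixed large enough.

Now let $f\in C_c^\infty(Q')$. Fix $\chi\in C_c^\infty(-v_0,v_0)$ equal to $1$ near zero, and set $\phi=f(s)\,v\,\chi(v)$. This function belongs to $W^{2,\infty}(\R^N)$, has compact support, and satisfies
\[
|\triangle\phi|\le C\big(|v|\,|\triangle f|+|\nabla f|+|f|\big).
\]
For large $n$, $\chi(v)=1$ on the supports of $\nu_x$ and $\nu_{\xd}$. Therefore
\[
\int_Qf\,\big(R(x)-R(\xd)\big)\,ds=\int\phi\,d(\nu_x-\nu_{\xd})=-\int_{\R^N}V\triangle\phi .
\]
We use \eqref{Vbounds} where $|v|<\ell$, and \eqref{Vsmall} elsewhere. Since $n^{-3}\le\ell^2/n$, we obtain
\begin{equation}\label{weak}
\Big|\int_Qf\,\big(R(x)-R(\xd)\big)\,ds\Big|\le\frac{C\ell\log n}n\big(\ell\|f\|_{2,1}+\|f\|_{1,1}\big).
\end{equation}

If $f\in W^{1,1}(\R^d)$ is supported in $Q$, its mollification $f_\ell$ at scale $\ell$ satisfies
\[
\|f-f_\ell\|_{L^1}\le C\ell\|f\|_{1,1},\qquad \ell\|f_\ell\|_{2,1}+\|f_\ell\|_{1,1}\le C\|f\|_{1,1}.
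\]
Since $|R(x)-R(\xd)|\le C/n$, the left-hand side of \eqref{weak} is at most $C\ell n^{-1}\log n\,\|f\|_{1,1}$ for every such $f$. Finally, $1/R'(\xd)$ is Lipschitz continuous, and
\[
\frac{R(x)-R(\xd)}{R'(\xd)}=x-\xd+O(n^{-2}).
\]
Replacing $f$ by $f/R'(\xd)$ gives $\|x-\xd\|_{-1}\le C\ell n^{-1}\log n$, as claimed.
\end{proof}

\begin{theorem}\label{tests}
Let the kernel be Newtonian, and let the initial guess be arbitrary.
\begin{description}
\item{(i)} Suppose that $\xd\in\cX^r$ with $r\ge2$, and that $R'(\xd)\ne0$ on $Q$. Run Algorithm 3.1 with this class and with \eqref{lambda}, where $1\le\lambda<r$. As $\delta\to0$, it stops after $O(\log|\log\delta|)$ iterations, its cost is polynomial in $1/\delta$, and
\[
\|\xs-\xd\|_\infty=O(|\log\delta|^{-\lambda}).
\]
\item{(ii)} Suppose that $d=1$ and $\xd\in\cX^{1,J}$. Run Algorithm 3.1 with this class and with \eqref{analytic}. Its cost is polynomial in $1/\delta$, and $\xs\to\xd$ in $L^1$ as $\delta\to0$.
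\end{description}
\end{theorem}
\begin{proof}
{\it (i)} By Lemma \ref{stability}, Assumption \ref{AS} holds with $a=1$ and any $\beta\in(1+1/r,\,1+1/\lambda)$. Lemma \ref{unique} gives uniqueness. We apply Theorem \ref{local}, noting that $q>1$, that $n_\delta$ is of order $|\log\delta|^\lambda$, and that $h\ge c\delta$.

{\it (ii)} A function of bounded variation of one variable has a representative that is continuous almost everywhere. The claim follows from Lemma \ref{unique}, Theorem \ref{global}(iv) and Corollary \ref{cost}.
\end{proof}

No method has a worst-case uniform error of smaller order than $|\log\delta|^{-r}$ on $\cX^r$. To see this, take $(n+1)^d$ disjointly supported bumps $b_j$ of height $cn^{-r}$, with $c$ so small that $x_\alpha=\frac12+\sum_j\alpha_jb_j$ belongs to $\cX^r$ whenever $|\alpha|_\infty=1$. The Borsuk--Ulam theorem gives such an $\alpha$ with $\Pi_nF(x_\alpha)=\Pi_nF(x_{-\alpha})$. The data of $x_\alpha$ and $x_{-\alpha}$ then differ by at most $2\eps_n$, while $\|x_\alpha-x_{-\alpha}\|_\infty=2cn^{-r}$. By \eqref{analytic}, $\eps_n\le\delta$ for some $n\le C|\log\delta|$.

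After the restriction of the range described above, part (i) of Theorem \ref{tests} applies to the integral equations behind problems P1, P2 and P3 of \cite{bmr}, for every $r\ge2$ and a suitable $M$. Part (ii) applies to P4, whose solution is discontinuous and makes $R'(\xd)$ vanish on half of the interval.

We finally check that \eqref{cone} fails for both kernels in \eqref{kernels}. Let $x$ be smooth, and let $s_0\in(0,1)$ be a point where $x(s_0)$ is interior to the admissible range. For either kernel, $\partial_u^2K(s_0,x(s_0))\ne0$. Hence $w=\int\chi^2\,\partial_u^2K(s,x(s))\,ds\ne0$ for a smooth bump $\chi$ concentrated near $s_0$. Fix an integer $l\ge0$ and put $p_m=m^{-l-1}\chi(s)\cos ms$, which tends to zero in $C^l$. Integration by parts shows that $F'(x)p_m$ decays faster than every power of $1/m$. By Taylor's formula,
\[
F(x+p_m)-F(x)=\tfrac14m^{-2l-2}\,(w+o(1)).
\]
Thus $\|F(x+p_m)-F(x)-F'(x)p_m\|/\|F(x+p_m)-F(x)\|$ tends to $1$. Condition \eqref{cone}, in any Sobolev norm, would force it to tend to $0$.

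\section{Conclusions}
For nonlinear integral equations of the first kind, the trust-region subproblem is convex, up to the noise level and a small increase of the total variation, within a radius determined by the numerical rank of the kernel. For Lipschitz kernels that are analytic in the data variable, and solutions with known bounds on $r\ge d$ derivatives, this gives a regularizing method of polynomial cost that needs neither a cone condition nor a good initial guess. Under Assumption \ref{AS}, the method also converges locally with a radius independent of the noise level.

These results concern the convex model \eqref{TR}, and not the Gauss--Newton iteration of \cite{bmr}. They are theoretical: the subproblems are large, the constants that bound the number of restarts may be large too, and we have made no numerical experiments. Without Assumption \ref{AS}, the error bound involves the modulus of continuity on $\cB_{M+\gamma}$, which can exceed that on $\cX^r$. We leave open whether the latter can be attained at polynomial cost for every analytic kernel.

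\end{document}
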